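# Block Order in Incremental Plug-and-Play ADMM: Resonance and Sharp Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental plug-and-play ADMM (IPA) reconstructs an image from $b$ blocks of measurements by alternating a denoiser with the proximal operator of one block. Its known guarantee assumes independently sampled blocks and leaves an error floor proportional to the penalty parameter $\gamma$. Large datasets, however, are usually read in epochs. We ask whether the order of the blocks matters, and determine the worst-case mean squared fixed-point residual of four standard orders up to universal constants. For the least favorable $b$, the floor scales as $\gamma^2$ under independent sampling and random reshuffling, as $\gamma^{4/3}$ under a single shuffle, and as $\gamma$ under cyclic order. Over any run of between one and $b$ epochs, every order fixed in advance loses a factor $b$ against reshuffling, and a frozen random seed loses no more. The cause is a resonance between the order and the antisymmetric part of the denoiser's Jacobian. These differences vanish for proximal denoisers, and we identify the amount of asymmetry at which they appear.

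## I. Introduction

Plug-and-play (PnP) algorithms solve inverse problems by putting a denoiser where a splitting method would use the proximal operator of a regularizer [1], [2]. Sun, Wu, Xu, Wohlberg, and Kamilov [3] made PnP-ADMM scalable by using one block of measurements per iteration. They analyzed the resulting algorithm, IPA, for independent and identically distributed (i.i.d.) blocks. They also mention reshuffled and data-adaptive orders, and their tomography experiments read the data in epochs. To our knowledge, the effect of this choice on the accuracy of IPA has not been studied. The theory of incremental optimization does not settle it, because common denoisers have nonsymmetric Jacobians [4] and so are not proximal operators.

This paper shows that the order matters, and by how much. Under the assumptions of [3], we prove matching upper and lower bounds for i.i.d. sampling, random reshuffling, shuffle-once, and cyclic order. The bounds are sharp jointly in the number of blocks, the number of iterations, the penalty parameter, and the size of the iterates. They lower the floor of [3] from $O(\gamma)$ to $O(\gamma^2)$ without its boundedness assumption, and they separate the three epoch-based orders polynomially. We also find the best accuracy available to a predetermined order during its first $b$ epochs, and the level of Jacobian asymmetry below which no order can resonate.

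## II. Background

Let $x\in\mathbb R^n$ be the unknown image, and let the data-fidelity term be $g=\frac1b\sum_{i=1}^b g_i$ with $b\ge2$. Given a denoiser $\mathsf D$ and a penalty parameter $\gamma>0$, PnP-ADMM seeks a zero of
$$\mathsf T:=\gamma\,\partial g+\mathsf D^{-1}-\mathsf I .$$
These zeros are the points $x^*=\mathsf Dv^*$ for which $v^*$ is a zero of
$$\mathsf S:=\mathsf D-\mathsf G(2\mathsf D-\mathsf I),\qquad \mathsf G:=\operatorname{prox}_{\gamma g}.$$
Accuracy is measured by the residual $\|\mathsf Sv\|^2$. For $L$-Lipschitz blocks and iterates within distance $R$ of the solutions, Theorem 1 of [3] gives, under i.i.d. sampling,
$$\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf Sv^k\|^2\Big]\le\frac{(R+2\gamma L)^2}{t}+\max\{\gamma,\gamma^2\}\,(4LR+12L^2).\tag{1}$$
As [3] points out, $\gamma$ enters $\mathsf T$, so reducing it changes the reconstruction being sought. The floor at fixed $\gamma$ is therefore of direct interest.

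Stochastic ADMM and Douglas–Rachford splitting have been analyzed with i.i.d. samples [5], [6]. Data orders have mostly been studied for minimization, both smooth [7]–[10] and nonsmooth [11], [12]. The closest work beyond minimization is that of Das, Schölkopf, and Muehlebach [13] on strongly monotone sums. They use steps of order at most $1/b$, so that an epoch is a perturbed batch step, and they obtain the same bound for reshuffling and shuffle-once. IPA lies outside this regime, since it applies the denoiser at full strength $b$ times per epoch.

Several of our tools are borrowed. The i.i.d. bound is a standard Lyapunov computation, as in [5]. The coupling used for reshuffling adapts that of Nagaraj, Jain, and Netrapalli [14]. Control by partial sums of gradients follows [8], [15]. Slow rotations are familiar hard instances for fixed-point iterations [16], [17], and resonance with periodic data has been observed for momentum methods [18]. The main new ingredients are a conditional-variance inequality that controls a reused permutation for any number of epochs (Lemma 3) and the constructions that give the matching lower bounds.

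## III. Block Selection in Incremental PnP-ADMM

We use the Douglas–Rachford form of IPA. It coincides with the ADMM form in [3] under the substitution $s^k=x^k-v^k$.

> **Algorithm 1** (IPA [3]). Given $v^0\in\mathbb R^n$ and $\gamma>0$, for $k=1,2,\dots$:
> 1. Select a block $i_k\in\{1,\dots,b\}$.
> 2. $x^{k-1}\leftarrow\mathsf Dv^{k-1}$.
> 3. $z^k\leftarrow\mathsf G_{i_k}(2x^{k-1}-v^{k-1})$, where $\mathsf G_i:=\operatorname{prox}_{\gamma g_i}$.
> 4. $v^k\leftarrow v^{k-1}+z^k-x^{k-1}$.

Equivalently,
$$v^k=\mathsf P_{i_k}v^{k-1},\qquad \mathsf P_i:=\tfrac12\mathsf I+\tfrac12(2\mathsf G_i-\mathsf I)(2\mathsf D-\mathsf I).\tag{2}$$

An *epoch* consists of the iterations $mb+1,\dots,(m+1)b$. An *epoch rule* visits every block exactly once in each epoch. We compare four rules:

- *I.i.d. sampling* draws each $i_k$ independently and uniformly.
- *Random reshuffling* draws a fresh uniform permutation for each epoch.
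- *Shuffle-once* draws one uniform permutation and repeats it.
- *Cyclic order* repeats $1,\dots,b$.

Unless stated otherwise, the problem and $v^0$ are fixed before any index is drawn.

## IV. Theoretical Analysis

We first describe the mechanism informally and then state the results. Throughout, $\varepsilon:=\gamma L$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

### A. Resonance Interpretation

The optimality condition of $\mathsf G_{i_k}$ turns Algorithm 1 into
$$v^k=\mathsf Dv^{k-1}-\gamma u^k,\qquad u^k\in\partial g_{i_k}(z^k).\tag{3}$$
Thus IPA iterates the denoiser under an external force of size at most $\varepsilon$.

A firmly nonexpansive map can turn a plane by a small angle $\theta$ while shrinking it only by $\cos\theta\approx1-\theta^2/2$. A force that turns at the same rate builds up an oscillation of amplitude about $\varepsilon/\theta^2$, whose squared residual is about $\varepsilon^2/\theta^2$. Cyclic order can put all the power of the force at the frequency $\theta=2\pi/b$. A repeated random permutation puts a fraction $1/b$ there. Fresh randomness spreads the power over all frequencies, and only a fraction of order $\theta^2$ falls within the resonance. This suggests floors of $b^2\varepsilon^2$, $b\varepsilon^2$, and $\varepsilon^2$, provided that the oscillation has enough time and room to grow. We prove below that no nonlinear denoiser, in any dimension, does worse than these planar examples.

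### B. Convergence Analysis

We work under the three assumptions of [3].

**Assumption 1.** Every $g_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz.

No smoothness is required, so $\ell_1$ data-fidelity terms are covered.

**Assumption 2.** The operator $\mathsf R:=\mathsf I-\mathsf D$, or equivalently $\mathsf D$, is firmly nonexpansive.

Together, these two assumptions make each $\mathsf P_i$ in (2) nonexpansive [19].

**Assumption 3.** The set $\operatorname{zer}(\mathsf T)$ is nonempty, and $\|x^k-x^*\|\le R$ for all $k\ge0$ and all $x^*\in\operatorname{zer}(\mathsf T)$.

Our upper bounds allow $R=\infty$, in which case only the existence of a solution is assumed. We write $\rho:=R/\varepsilon$.

Fix $v^*\in\operatorname{zer}(\mathsf S)$ and put $x^*=\mathsf Dv^*$. Besides the residual, we bound
$$\Gamma(v):=\langle\mathsf Rv-\mathsf Rv^*,\,v-v^*\rangle\ \ge\ \|\mathsf Rv-\mathsf Rv^*\|^2 .$$
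A squared residual of order $\varepsilon^2$ does not by itself locate the solution, since any fixed point of a single $\mathsf P_i$ achieves it. The quantity $\Gamma$ carries more information. For example, if $\mathsf D$ is $(1-\mu)$-Lipschitz, then $\Gamma(v^k)\ge\mu\|x^k-x^*\|^2$.

**Table I.** The factor $\phi_t$, and the resulting floor for the worst $b$ when $\rho\ge1$.

| Rule | $\phi_t$ | Order of $\sup_b\varepsilon^2\phi_\infty$ |
|---|---|---|
| I.i.d. sampling | $1$ | $(\gamma L)^2$ |
| Random reshuffling | $1$ | $(\gamma L)^2$ |
| Shuffle-once | $1+\min\{b,\ t/b,\ \rho/\sqrt b\}$ | $(\gamma L)^{4/3}R^{2/3}$ |
| Cyclic order | $1+\min\{b^2,\ t,\ \rho\}$ | $\gamma LR$ |

**Theorem 1.** *Under Assumptions 1–3, each rule in Table I satisfies, for all $t\ge1$,*
$$\mathbb E\Big[\frac1t\sum_{k=1}^t\big(\|\mathsf Sv^k\|^2+\Gamma(v^k)\big)\Big]\le C\Big(\frac{\|v^0-v^*\|^2}{t}+\varepsilon^2\phi_t\Big).\tag{4}$$
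*The cyclic bound holds for every epoch rule. With $\phi_t=1+\min\{t,\rho\}$, the bound holds for every sequence of blocks.*

Every entry of the table is attained.

**Theorem 2.** *Fix a rule in Table I, integers $b\ge2$ and $t\ge1$, and finite $\gamma,L,R>0$. There is a problem in $\mathbb R^2$ satisfying Assumptions 1–3 on which IPA, started at $v^0=v^*$, has*
$$\mathbb E\Big[\frac1s\sum_{k=1}^s\|\mathsf Sv^k\|^2\Big]\ge c\,\varepsilon^2\phi_t\qquad\text{for all }s\ge t.$$
*The problem has $\ell_1$ data-fidelity terms, a unique solution, and a denoiser whose range has diameter at most $R$.*

The proofs are in Appendices A and B. The term $\gamma LR$ in (1) is thus unnecessary for i.i.d. sampling, while it is the true floor of cyclic order once $b\ge\sqrt\rho$. The floor of shuffle-once is not monotone in $b$. It rises until $b\approx\rho^{2/3}$ and returns to the i.i.d. level at $b\approx\rho^2$.

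One may hope to replace randomness by a well-designed sequence of permutations. The next result gives the cost of doing so.

**Theorem 3.**

*(a) Fix any sequence of permutations as the epoch rule. Let $t\le b^2$ and $2\varepsilon t\le R<\infty$. There is a problem satisfying Assumptions 1–3, with $v^0=v^*$, on which*
$$\frac1t\sum_{k=1}^t\|\mathsf Sv^k\|^2\ge c\,\varepsilon^2\min\{b,t\}.$$

*(b) With probability at least $1-e^{-b}$, the sequence drawn by random reshuffling satisfies (4) without the expectation, with $\phi_t=1+\min\{b,t,\rho\}$. This holds simultaneously for all $t$, all $\gamma$, and all problems satisfying Assumptions 1–3, including those chosen after seeing the sequence.*

A frozen random seed is therefore optimal among predetermined epoch rules in the range of part (a). The proof is in Appendix C.

Finally, we identify the property of the denoiser that causes these gaps. Being Lipschitz, $\mathsf D$ has a Jacobian $\mathsf D'$ almost everywhere. Define its *asymmetry* as
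$$\kappa:=\operatorname{ess\,sup}_v\|\mathsf D'(v)-\mathsf D'(v)^{\top}\|.$$

**Theorem 4.** *Under Assumptions 1–3, every sequence of blocks satisfies*
$$\frac1t\sum_{k=1}^t\|\mathsf Sv^k\|^2\le C\Big(\frac{\|v^0-v^*\|^2}{t}+\varepsilon^2+\kappa^2R^2\Big),$$
*where the last term is omitted if $\kappa=0$. Conversely, let $0<\kappa_0\le\min\{1,\rho^{-1/2}\}$ and $b\ge26/\kappa_0$. There is a problem satisfying Assumptions 1–3, with $\kappa\le\kappa_0$, on which cyclic order gives $\|\mathsf Sv^k\|^2\ge c\,\kappa_0^2R^2$ for all large $k$.*

The proof is in Appendix D. Combined with Theorems 1 and 2, it shows that for asymmetry at most $\kappa$, the worst floor over all orders and all $b$ has order
$$\varepsilon^2+\min\{\kappa^2R^2,\ \varepsilon R\}.$$
The order begins to affect the residual when $\kappa$ exceeds about $\gamma L/R$. Proximal operators are gradients and have $\kappa=0$, so this effect is absent from classical incremental ADMM.

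## V. Closed-Form Validation

A single solvable example separates the rules at practical values of $b$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. For $b\ge5$ and $\theta=2\pi/b$, take
$$\mathsf Dv=\cos\theta\,e^{\mathrm j\theta}v,\qquad g_i(x)=-L\langle e^{\mathrm ji\theta},x\rangle .$$
The $g_i$ are, up to constants, the local form of $\ell_1$ terms whose measurement direction turns uniformly. Table II lists the long-run mean of $\|\mathsf Sv^k\|^2/\varepsilon^2$ for the three values of $b$ in the tomography experiments of [3]. The formulas are derived in Appendix B.

**Table II.** Long-run mean squared residual, in units of $\varepsilon^2$.

| Rule | Formula | $b=60$ | $b=300$ | $b=600$ |
|---|---|---|---|---|
| I.i.d. sampling | $1$ | $1$ | $1$ | $1$ |
| Random reshuffling | $\le b/(b-1)$ | $\le1.02$ | $\le1.004$ | $\le1.002$ |
| Shuffle-once | $\ge\cot^2(\pi/b)/(b-1)$ | $\ge6.1$ | $\ge30.4$ | $\ge60.8$ |
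| Cyclic order | $\cot^2(\pi/b)$ | $\approx364$ | $\approx9118$ | $\approx36475$ |

Here $\|x^k-x^*\|^2=\cot^2\theta\,\|\mathsf Sv^k\|^2$, so the mean squared distances to the solution are in the same ratios. Replacing $\mathsf D$ by its symmetric part $\cos^2\theta\,\mathsf I$ gives $\|\mathsf Sv^k\|\le\varepsilon$ for every order, starting from $v^0=0$. For $b=600$, the two denoisers differ by only about $0.01$ in operator norm.

## VI. Conclusion

Three conclusions follow for IPA. First, reshuffling in every epoch retains the $\gamma^2L^2$ floor of i.i.d. sampling. Second, reusing a permutation, or fixing the permutations in advance, costs a polynomial factor that we have determined. Third, for the residual, this cost arises only from the asymmetry of the denoiser's Jacobian.

These are worst-case statements, and we have not measured how strongly trained networks resonate. We also leave open how quickly the advantage of randomness over the best predetermined order fades after $b$ epochs.

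## Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendices C and D treat predetermined orders and Jacobian asymmetry. Appendix E collects background results. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### A. Upper Bounds for IPA

The equation $\mathsf Sv^*=0$ and the subdifferential sum rule give $u_i^*\in\partial g_i(x^*)$, with mean $\bar u$, such that $v^*=x^*-\gamma\bar u$. Define
$$\xi_i:=\gamma(\bar u-u_i^*),\quad d^k:=v^k-v^*,\quad r^k:=\mathsf Rv^k-\mathsf Rv^*,\quad e^k:=\gamma(\bar u-u^k),\quad \Delta:=\|d^0\|.$$
All subgradients have norm at most $L$. Hence
$$\sum_i\xi_i=0,\qquad\|\xi_i\|\le2\varepsilon,\qquad\frac1b\sum_i\|\xi_i\|^2\le\varepsilon^2 .$$
For a uniform permutation $\pi$ and $l\ne l'$, the zero sum gives $\mathbb E\langle\xi_{\pi(l)},\xi_{\pi(l')}\rangle\le0$. So every fixed set $I$ of positions satisfies
$$\mathbb E\Big\|\sum_{l\in I}\xi_{\pi(l)}\Big\|^2\le|I|\,\varepsilon^2.\tag{5}$$

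As in (3), $\mathsf P_iv=\mathsf Dv-\gamma u$ and $\mathsf Sv=\mathsf Rv+\gamma u'$ for some subgradients $u$ of $g_i$ and $u'$ of $g$. Therefore $\|\mathsf P_iv-\mathsf P_{i'}v\|\le2\varepsilon$, and
$$d^k=d^{k-1}-r^{k-1}+e^k=x^{k-1}-x^*+e^k,\qquad\|e^k\|\le2\varepsilon,\qquad\|\mathsf Sv^k-r^k\|\le2\varepsilon.\tag{6}$$
In particular $\|d^k\|\le\Delta+2\varepsilon k$, so all moments below are finite.

#### 1) Proof of Theorem 1

Fix $t$ and set
$$J:=\max_{0\le s\le t}\sum_{k=1}^s\mathbb E\langle\xi_{i_k},d^{k-1}\rangle\ge0,\qquad Q:=\Delta^2+36t\varepsilon^2+2J,\qquad M:=\max_{1\le k\le t}\|d^k\|_{L^2}.$$
Summing Lemma 1 gives $\mathbb E\|d^s\|^2+\frac12\sum_{k<s}\mathbb E\,\Gamma(v^k)\le Q$ for all $s\le t$. By (6), both $\|\mathsf Sv^k\|^2$ and $\|d^{k+1}-d^k\|^2$ are at most $2\Gamma(v^k)+8\varepsilon^2$. It follows that
$$M\le\min\{\sqrt Q,\ R+2\varepsilon\},\qquad\sum_{k=1}^t\mathbb E\|d^k-d^{k-1}\|^2\le5Q,\tag{7}$$
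and $\sum_{k<t}\mathbb E[\|\mathsf Sv^k\|^2+\Gamma(v^k)]\le7Q$. It suffices to prove $Q\le C(\Delta^2+t\varepsilon^2\phi_t)$. Applying this at $t+1$ then gives (4), because $\phi_{t+1}\le2\phi_t$.

*Fresh randomness.* For i.i.d. sampling, $J=0$. For random reshuffling, Lemma 2 gives $J\le2t\varepsilon^2$. This settles the first two rows. It also settles shuffle-once for $t\le b$, where that rule coincides with reshuffling.

*Partial sums.* For $0\le\alpha\le t^{-1/2}$, let
$$W_0=0,\qquad W_k=(1-\alpha)W_{k-1}+\xi_{i_k},\qquad V:=\sum_{k=1}^t\mathbb E\|W_k\|^2.$$
Summation by parts gives
$$\sum_{k=1}^s\langle\xi_{i_k},d^{k-1}\rangle=\langle W_s,d^s\rangle-\sum_{k=1}^s\langle W_k,d^k-d^{k-1}\rangle+\alpha\sum_{k=1}^s\langle W_{k-1},d^{k-1}\rangle .$$
By Cauchy–Schwarz and (7), $J\le(1+\sqrt5+1)\sqrt{VQ}\le5\sqrt{VQ}$. Since $10\sqrt{VQ}\le Q/2+50V$,
$$Q\le2\Delta^2+72t\varepsilon^2+100V.\tag{8}$$
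Take $\alpha=0$. Under an epoch rule, completed epochs contribute nothing to $W_k$. Thus $\|W_k\|\le b\varepsilon$ and $V\le tb^2\varepsilon^2$. Under shuffle-once, (5) gives $V\le tb\varepsilon^2$. These are the entries $b^2$ and $b$ of Table I.

*Size of the iterates.* Suppose that $J\le2\varepsilon\Delta+\eta\varepsilon tM$ for some $\eta\le6$. Using in turn the two bounds on $M$ in (7), we obtain
$$Q\le C\big(\Delta^2+t\varepsilon^2(1+\min\{\eta^2t,\ \eta\rho\})\big).$$
For an arbitrary sequence, Cauchy–Schwarz gives the hypothesis with $\eta=2$. This yields the entries $t$ and $\rho$. For shuffle-once with $t>b$, Lemma 3 gives
$$J\le3\varepsilon\sqrt b\,M\lceil t/b\rceil\le6\varepsilon tM/\sqrt b.$$
So $\eta=6/\sqrt b$ is admissible, which yields the entries $t/b$ and $\rho/\sqrt b$. ∎

#### 2) Lemmas Used in the Proof of Theorem 1

**Lemma 1.** *For every choice of $i_k$,*
$$\|d^k\|^2\le\|d^{k-1}\|^2-\tfrac12\Gamma(v^{k-1})+2\langle\xi_{i_k},d^{k-1}\rangle+36\varepsilon^2 .$$

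*Proof.* Write $d=d^{k-1}$, $r=r^{k-1}$, $e=e^k$, and $\xi=\xi_{i_k}$. Step 4 of Algorithm 1 and (6) give $z^k-x^*=d-2r+e$. Also $\xi-e=\gamma(u^k-u^*_{i_k})$. Monotonicity of $\partial g_{i_k}$ therefore gives $\langle\xi-e,d-2r+e\rangle\ge0$. Adding twice this quantity to $\|d^k\|^2=\|d-r+e\|^2$ yields
$$\|d^k\|^2\le\|d\|^2-2\langle r,d\rangle+\|r\|^2+2\langle\xi,d\rangle+2\langle e-2\xi,r\rangle+2\langle\xi,e\rangle-\|e\|^2 .$$
The last two terms sum to at most $\|\xi\|^2\le4\varepsilon^2$. The vector $e-2\xi=\gamma(2u^*_{i_k}-u^k-\bar u)$ has norm at most $4\varepsilon$, so $2\langle e-2\xi,r\rangle\le\frac12\|r\|^2+32\varepsilon^2$. We conclude with $\|r\|^2\le\langle r,d\rangle=\Gamma(v^{k-1})$. ∎

**Lemma 2.** *Under random reshuffling, $\mathbb E\langle\xi_{i_k},d^{k-1}\rangle\le2\varepsilon^2$.*

*Proof.* Let $k$ be position $p$ of an epoch with permutation $\pi$. Draw a position $l$ uniformly and independently, and let $\tilde\pi$ be $\pi$ with positions $p$ and $l$ exchanged. Then $\tilde\pi$ is uniform and independent of $l$. Hence $i_k=\tilde\pi(l)$ is uniform given $\tilde\pi$ and the earlier epochs.

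Let $\tilde v$ be the iterate at time $k-1$ when this epoch uses $\tilde\pi$. Then $\mathbb E\langle\xi_{i_k},\tilde v-v^*\rangle=0$. The two runs differ in at most one block before time $k$, and the $\mathsf P_i$ are nonexpansive. Therefore $\|v^{k-1}-\tilde v\|\le2\varepsilon$. The claim follows from $\mathbb E\|\xi_{i_k}\|\le\varepsilon$. ∎

Under shuffle-once, the iterate already carries information about the upcoming blocks. The next lemma shows that each prediction uses up some of its conditional variance, which nonexpansive maps cannot restore.

**Lemma 3.** *Suppose that the epoch following iteration $s$ uses a uniformly distributed permutation, which may depend arbitrarily on $v^s$. Then, for $1\le q\le\min\{b,t-s\}$,*
$$\sum_{p=1}^q\mathbb E\langle\xi_{i_{s+p}},d^{s+p-1}\rangle\le3\varepsilon\sqrt b\,M .$$

*Proof.* Let $\mathcal F_p$ be generated by $i_{s+1},\dots,i_{s+p}$ alone, with $\mathcal F_0$ trivial. Define
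$$\nu_p:=\mathbb E\big\|v^{s+p}-\mathbb E[v^{s+p}\mid\mathcal F_p]\big\|^2,\quad m_p:=\mathbb E[v^{s+p-1}\mid\mathcal F_p],\quad m_p':=\mathbb E[v^{s+p-1}\mid\mathcal F_{p-1}].$$
The vector $\mathsf P_{i_{s+p}}m_p$ is $\mathcal F_p$-measurable. By optimality of conditional expectation, nonexpansiveness, and Pythagoras' identity,
$$\nu_p\le\mathbb E\|\mathsf P_{i_{s+p}}v^{s+p-1}-\mathsf P_{i_{s+p}}m_p\|^2\le\mathbb E\|v^{s+p-1}-m_p\|^2=\nu_{p-1}-\mathbb E\|m_p-m_p'\|^2 .$$
Hence $\sum_p\mathbb E\|m_p-m_p'\|^2\le\nu_0\le M^2$, where $\nu_0=0$ if $s=0$. Now decompose
$$\mathbb E\langle\xi_{i_{s+p}},d^{s+p-1}\rangle=\mathbb E\langle\xi_{i_{s+p}},m_p-m_p'\rangle+\mathbb E\big\langle\mathbb E[\xi_{i_{s+p}}\mid\mathcal F_{p-1}],\,m_p'-v^*\big\rangle .$$
By Cauchy–Schwarz, the first terms sum to at most $\varepsilon\sqrt b\,M$.

In the second term, the conditional mean is the average of the $b-p+1$ unused vectors $\xi_i$. It vanishes for $p=1$, and by (5) its $L^2$ norm is at most $\varepsilon/\sqrt{b-p+1}$. For $p\ge2$ we have $\|m_p'-v^*\|_{L^2}\le M$. So the second terms sum to at most $2\varepsilon\sqrt b\,M$. ∎

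### B. Lower Bounds for IPA

#### 1) The Hard Problems

Let $\mathbb B$ be the closed ball of radius $R/2$ about the origin. For a linear firmly nonexpansive map $\mathsf D_0$, Proposition 1 provides a *truncation* $\mathsf D$. It is firmly nonexpansive, takes values in $\mathbb B$, and equals $\mathsf D_0$ on $\mathbb B$. The bound in Assumption 3 then holds for every order.

Work in $\mathbb C$. Let $\omega_1,\dots,\omega_b$ have modulus one and sum zero. Put
$$a_i:=\varepsilon\omega_i,\qquad g_i(x):=L\,\big|R+3\varepsilon-\langle\omega_i,x\rangle\big| .$$
On $|x|<R+3\varepsilon$, each $g_i$ is affine and $g$ is constant. Hence $\mathsf G_iy=y+a_i$ and $\mathsf Gy=y$ whenever $|y|\le R+\varepsilon$.

Start from $v^0=v^*=0$. Since $|2\mathsf Dv-v|\le|v|$, induction gives $|v^k|\le R/2+\varepsilon$ and
$$v^k=\mathsf Dv^{k-1}+a_{i_k},\qquad\mathsf Sv^k=v^k-\mathsf Dv^k.\tag{9}$$
Any solution is a fixed point of $\mathsf D$ in $\mathbb B$. The maps $\mathsf D_0$ used in this appendix are strict contractions, so the solution is unique.

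The *baseline problem* has $\mathsf D_0=0$ and $\omega_i=e^{2\pi\mathrm ji/b}$. It gives $|\mathsf Sv^k|=\varepsilon$ for every order and every $k\ge1$.

The *resonant problem* has a parameter $\tau\in[160,b^2]$ and is defined by
$$\theta:=\frac{2\pi}{b}\Big\lceil\frac b{\sqrt\tau}\Big\rceil,\qquad\mathsf D_0v:=\cos\theta\,e^{\mathrm j\theta}v,\qquad\omega_i:=e^{\mathrm ji\theta}.$$
Here $2\mathsf D_0-\mathsf I$ is a rotation, so $\mathsf D_0$ is firmly nonexpansive. Also $2\pi/\sqrt\tau\le\theta\le4\pi/\sqrt\tau\le1$, and the $\omega_i$ sum to zero. Put $N:=1/(1-\cos\theta)$. The inequalities $\frac{11}{24}\theta^2\le1-\cos\theta\le\frac12\theta^2$ give the first of the bounds
$$\frac\tau{80}\le N\le\frac\tau{18},\qquad\sin^2\theta\ge\frac1N,\qquad\cos^k\theta\le\frac12\quad(k\ge N).\tag{10}$$
The other two follow from $1+\cos\theta\ge1$ and $\cos\theta\le e^{-1/N}$. Define
$$f_l:=e^{-\mathrm jl\theta}a_{i_l},\qquad\hat v^k:=\sum_{l=1}^k\cos^{k-l}\theta\,f_l .$$
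If all $\hat v^k$ lie in $\mathbb B$, then (9) gives $v^k=e^{\mathrm jk\theta}\hat v^k$, and so
$$|\mathsf Sv^k|^2=\sin^2\theta\,|\hat v^k|^2\ge|\hat v^k|^2/N.\tag{11}$$

Finally, for a uniform permutation $\pi$ and $l\ne l'$, we have $\mathbb E[a_{\pi(l)}\overline{a_{\pi(l')}}]=-\varepsilon^2/(b-1)$. Thus, for any complex weights $y_l$,
$$\mathbb E\Big|\sum_{l=1}^by_la_{\pi(l)}\Big|^2=\frac{\varepsilon^2}{b-1}\Big(b\sum_l|y_l|^2-\Big|\sum_ly_l\Big|^2\Big).\tag{12}$$

#### 2) Proof of Theorem 2

Put $\psi:=\phi_t-1$. The baseline problem proves the claim whenever $\psi$ is below a universal constant. This includes the first two rules.

*Cyclic order.* Assume $\psi\ge160$ and take $\tau=\psi\le b^2$. Then $f_l=\varepsilon$, so
$$\hat v^k=\varepsilon N(1-\cos^k\theta).\tag{13}$$
This is at most $\varepsilon\rho/18\le R/2$. By (10) and (11), $|\mathsf Sv^k|^2\ge\varepsilon^2N/4\ge\varepsilon^2\psi/320$ for $k\ge N$. Since $N\le t/18$, this covers at least half of the indices $k\le s$ for any $s\ge t$.

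*Shuffle-once.* For any admissible $\tau$, the sequence $f_l$ is $b$-periodic. Let $F_l:=f_1+\dots+f_l$ and $F^*:=\max_{l\le b}|F_l|$. By (12), $\mathbb E|F_b|^2\ge b\varepsilon^2$. Proposition 2, applied to real and imaginary parts, gives
$$\|F_l-F_{l'}\|_{L^4}\le C\varepsilon\sqrt{|l-l'|}\qquad(0\le l,l'\le b).$$
Each set $\{1,\dots,l\}$ is a disjoint union of dyadic intervals of distinct lengths. There are at most $b2^{-q}$ such intervals of length $2^q$. Hence
$$\|F^*\|_{L^4}\le C\varepsilon\sum_{q\ge0:\,2^q\le b}(b2^{-q})^{1/4}2^{q/2}\le C\varepsilon\sqrt b .$$
Apply the Paley–Zygmund inequality to $|F_b|^2$ and Markov's inequality to $F^*$. They give universal constants $A\ge1$ and $p_0>0$ such that the event
$$\Omega_0:=\big\{|F_b|\ge\varepsilon\sqrt{b/2},\ \ F^*\le A\varepsilon\sqrt b\big\}$$
has probability at least $p_0$.

Assume $\psi\ge1920A^2$ and take $\tau=b\psi/A\in[160,b^2]$. By (10), $24Ab\le N\le b\psi/(18A)$. The partial sums of $f_l-F_b/b$ are $b$-periodic and bounded by $2F^*$. On $\Omega_0$, Abel summation therefore gives
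$$\Big|\hat v^k-(1-\cos^k\theta)\frac{NF_b}b\Big|\le4F^*\le\frac{\varepsilon N}{6\sqrt b}.$$
It follows that $|\hat v^k|\le2A\varepsilon N/\sqrt b\le\varepsilon\sqrt b\,\psi/9\le R/2$ for all $k$. For $k\ge N$, it also follows that
$$|\hat v^k|\ge\Big(\frac1{2\sqrt2}-\frac16\Big)\frac{\varepsilon N}{\sqrt b}\ge\frac{\varepsilon N}{6\sqrt b}.$$
By (11), on $\Omega_0$ and for $k\ge N$,
$$|\mathsf Sv^k|^2\ge\frac{\varepsilon^2N}{36b}\ge\frac{\varepsilon^2\psi}{2880A}.$$
Again $N\le t/18$, because $\psi\le t/b$. Averaging over $k\le s$ and taking expectations completes the proof. ∎

#### 3) The Entries of Table II

In Section V we have $g=0$ and a linear denoiser. The effect of $v^0$ decays geometrically, so take $v^0=0$. The equality in (11) then holds without restriction.

For i.i.d. sampling, $\mathbb E|\hat v^k|^2\to\varepsilon^2/\sin^2\theta$. For reshuffling, different epochs make independent centered contributions, and (12) gives $\mathbb E|\hat v^k|^2\le\frac b{b-1}\varepsilon^2/\sin^2\theta$. For cyclic order, use (13) and $N\sin\theta=\cot(\theta/2)$. For shuffle-once, $\hat v^k$ approaches a periodic orbit with mean $NF_b/b$. By (12), $\mathbb E|F_b/b|^2=\varepsilon^2/(b-1)$, and Jensen's inequality gives the stated bound.

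With the symmetrized denoiser, $|v^k|\le\varepsilon/\sin^2\theta$ and $\mathsf Sv^k=\sin^2\theta\,v^k$.

### C. Analysis of Predetermined Orders

#### 1) Proof of Theorem 3(a)

If $t\le b$, relabel the blocks so that the first epoch is $1,\dots,b$, and use the cyclic case of Theorem 2. If $b<20000$, use the baseline problem. Otherwise set
$$K:=\lfloor\min\{t/b,\ b/20000\}\rfloor\ge1,\qquad n:=Kb,\qquad w:=\lceil\sqrt{2n}\rceil .$$
Then $t/40000\le n\le t$, $2n\le w^2\le8n$, and $50w\le b$.

Index both the coordinates of $\mathbb R^n$ and the times $1,\dots,n$ by $\mathbb Z/n\mathbb Z$. A cyclic interval of at most $b$ times meets at most two epochs, so it contains at most two visits to any block.

Let $\chi_i(m)$ count the visits to block $i$ within cyclic distance $w$ of $m$. Then $0\le\chi_i\le2$, and the entries of $\chi_i$ sum to $K(2w+1)$. Hence $\|\chi_i\|^2\le6Kw$. Also $\sum_i\chi_i=(2w+1)\mathbf 1$. Put
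$$\beta:=\frac{\varepsilon}{\sqrt{6Kw}},\qquad a_i:=\beta\Big(\chi_i-\frac{2w+1}b\mathbf 1\Big),\qquad g_i(x):=-\frac1\gamma\langle a_i,x\rangle .$$
The $a_i$ sum to zero. Each is the orthogonal projection of $\beta\chi_i$ onto $\mathbf 1^\perp$, so $\|a_i\|\le\varepsilon$.

Let $(Uy)(m)=y(m-1)$, and let $\mathsf D$ be the truncation of $\mathsf D_0=(\mathsf I+U^2)/2$. Start from $v^0=v^*=0$. Equation (9) holds because the $g_i$ are linear and $g=0$. For $k\le n$ we have $\|v^k\|\le k\varepsilon\le R/2$, so the truncation is inactive.

Write $\mathsf D_0=U\cdot\frac12(U+U^{-1})$, and note that $\mathsf D_0\mathbf 1=\mathbf 1$. Up to a multiple of $\mathbf 1$, we therefore have $v^k=\beta U^kh^k$, where
$$h^k(m):=\sum_{l=1}^k\mathbb E\,\chi_{i_l}(l+m+X_{k-l})$$
and $X_q$ is a simple random walk after $q$ steps.

We show that $h^k$ has a peak at the origin. First, $\chi_{i_l}(l+m)\ge1$ for $|m|\le w$, and $\mathbb P(|X_q|>w)\le n/w^2\le\frac12$ for $q\le n$. Thus $h^k(0)\ge k/2$.

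Second, consider the $24w$ sites $m=2,4,\dots,48w$. For any $i$ and $p$, the visits contributing to $\sum_m\chi_i(p+m)$ lie in an interval of at most $50w\le b$ times. The sum is therefore at most $2(2w+1)\le6w$. So the average of $h^k$ over these sites is at most $k/4$, and one of them has $h^k(m)\le k/4$.

Telescoping from $0$ to that site in steps of two, Cauchy–Schwarz gives
$$\|\mathsf Sv^k\|^2=\frac{\beta^2}4\|(\mathsf I-U^2)h^k\|^2\ge\frac{\beta^2}4\cdot\frac{(k/4)^2}{24w}\ge\frac{c\,\varepsilon^2k^2}{Kn}.$$
The sum over $k\le n$ is at least $c\,\varepsilon^2n^2/K=c\,\varepsilon^2nb$. Since $n\ge t/40000$, the claim follows. ∎

#### 2) Proof of Theorem 3(b)

The entries $t$ and $\rho$ hold for every sequence by Theorem 1. For the entry $b$, we apply (8) to the realized sequence. It suffices to choose $\alpha$ for each $t$ so that $\sum_{k\le t}\|W_k\|^2\le Ctb\varepsilon^2$ for every admissible family $(\xi_i)$.

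Define a lower-triangular $t\times t$ matrix $B$ as follows.

- If $t\le b^2$, take $\alpha=t^{-1/2}$ and $B_{kl}=(1-\alpha)^{k-l}$ for $l\le k$.
- If $t>b^2$, take $\alpha=0$. Set $B_{kl}=1$ if $l\le k$ and both lie in the same epoch, and $B_{kl}=0$ otherwise.

In both cases,
$$W_k=\sum_lB_{kl}\xi_{i_l},\qquad\|B\|_F^2\le tb,\qquad\|B\|^2\le\min\{t,b^2\}\le b\sqrt t .$$
For $\zeta\in\mathbb R^b$ with mean $\bar\zeta$, let $q_t(\zeta):=\|B(\zeta_{i_l}-\bar\zeta)_{l\le t}\|^2$. This is a positive semidefinite quadratic form.

Apply Proposition 2 with $u=2b+2\log t$, for which $\|B\|^2u\le4bt$. A union bound shows that $q_t(\zeta)\le36tb$ for all $t$ and all $\zeta\in\{\pm1\}^b$, except with probability at most
$$2^be^{-2b}\sum_{t\ge1}t^{-2}\le e^{-b}.$$
On the good event, Proposition 3 and $\|\xi_i\|\le2\varepsilon$ give
$$\sum_{k\le t}\|W_k\|^2\le\frac\pi2(2\varepsilon)^2\cdot36tb .$$
This event does not depend on the problem or on $\gamma$. ∎

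### D. Analysis for Nearly Symmetric Denoisers

*Proof of Theorem 4.* Since $2\mathsf D-\mathsf I$ is nonexpansive, $\kappa\le1$. Consider the vector field $v\mapsto\mathsf Rv-\mathsf Rv^*$. Its circulation around any triangle is at most $\kappa$ times the area. For mollifications of the field this is Stokes' theorem, and the bound passes to their uniform limit.

Let $\Psi(v)$ be the line integral of the field along the segment from $v^*$ to $v$. The field is monotone and nonexpansive, so $0\le\Psi(v)\le\frac12\|v-v^*\|^2$.

Put $\delta^k:=v^k-v^{k-1}=e^k-r^{k-1}$. The line integral from $v^{k-1}$ to $v^k$ is at most
$$\langle r^{k-1},\delta^k\rangle+\tfrac12\|\delta^k\|^2=\langle e^k,\delta^k\rangle-\tfrac12\|\delta^k\|^2 .$$
The triangle with vertices $v^*,v^{k-1},v^k$ has area at most $\frac12\|d^k\|\|\delta^k\|$, and $\|d^k\|\le R+2\varepsilon$ by (6). Therefore
$$\Psi(v^k)-\Psi(v^{k-1})\le-\tfrac12\|\delta^k\|^2+\big(3\varepsilon+\tfrac12\kappa R\big)\|\delta^k\|\le-\tfrac14\|\delta^k\|^2+\big(3\varepsilon+\tfrac12\kappa R\big)^2 .$$
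Sum over $k\le t+1$. By (6), $\|\mathsf Sv^{k-1}\|\le\|\delta^k\|+4\varepsilon$, and the upper bound follows.

For the converse, take $\tau=640/\kappa_0^2\in[160,b^2]$, with $\theta$, $N$, and the untruncated $\mathsf D_0$ of Appendix B. Its asymmetry is $\sin2\theta\le8\pi/\sqrt\tau\le\kappa_0$. Set
$$\varepsilon':=\kappa_0^2R/36\le\varepsilon,\qquad g_i(x):=-\frac{\varepsilon'}\gamma\langle e^{\mathrm ji\theta},x\rangle,\qquad v^0:=0 .$$
The unique solution is $0$. Equation (13) holds with $\varepsilon'$ in place of $\varepsilon$, and (10) gives $8\le\kappa_0^2N\le36$. Hence $|x^k|\le\varepsilon'N\le R$, which is Assumption 3. For $k\ge N$,
$$|\mathsf Sv^k|^2\ge\varepsilon'^2N/4\ge\kappa_0^2R^2/648 .$$
This proves the converse. ∎

### E. Background Material

**Proposition 1.** *Let $\mathsf D_0$ be linear and firmly nonexpansive. Let $\mathbb B$ be a closed ball of positive radius about $0$, with normal cone $N_{\mathbb B}$. Then $\mathsf D:=(\mathsf D_0^{-1}+N_{\mathbb B})^{-1}$ is firmly nonexpansive on $\mathbb R^n$, takes values in $\mathbb B$, and equals $\mathsf D_0$ on $\mathbb B$.*

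*Proof.* The operator $\mathsf D_0^{-1}-\mathsf I$ is maximally monotone, and its domain contains the interior point $0$ of $\mathbb B$. Its sum with $N_{\mathbb B}$ is therefore maximally monotone [19, Cor. 25.5], and $\mathsf D$ is the resolvent of this sum. If $v\in\mathbb B$, then $\mathsf D_0v\in\mathbb B$ and $0\in N_{\mathbb B}(\mathsf D_0v)$, so $\mathsf Dv=\mathsf D_0v$. ∎

**Proposition 2.** *Let $\zeta\in\mathbb R^b$ have zero sum and entries in an interval of length $2$. Let $Z=(\zeta_{i_k})_{k\le t}$, with indices drawn by random reshuffling. Then $\mathbb E e^{\langle y,Z\rangle}\le e^{\|y\|^2}$ for all $y\in\mathbb R^t$. Consequently $\|\langle y,Z\rangle\|_{L^4}\le C\|y\|$, and for every matrix $B$ and $u>0$,*
$$\mathbb P\big(\|BZ\|^2>4\|B\|_F^2+8\|B\|^2u\big)\le e^{-u}.$$

*Proof.* The entries of a uniformly permuted list are negatively associated [20]. In particular, the expectation of a product of nonnegative increasing functions of distinct entries is at most the product of the expectations. With independence of the epochs and Hoeffding's lemma, this gives $\mathbb Ee^{\pm\langle y,Z\rangle}\le e^{\|y\|^2/2}$ for $y\ge0$. For general $y$, split it into positive and negative parts and use Cauchy–Schwarz. The moment bound is the usual consequence of a sub-Gaussian bound.

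For the tail we use Gaussian linearization, as in [21]. Assume $B\ne0$, let $\lambda=1/(8\|B\|^2)$, and let $Y$ be an independent standard Gaussian vector. With $\sigma_m$ the singular values of $B$,
$$\mathbb Ee^{\lambda\|BZ\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle B^\top Y,Z\rangle}\le\mathbb Ee^{2\lambda\|B^\top Y\|^2}=\prod_m(1-4\lambda\sigma_m^2)^{-1/2}\le e^{4\lambda\|B\|_F^2}.$$
Markov's inequality finishes the proof. ∎

**Proposition 3** (the $\pi/2$ theorem [22]). *If $H$ is a positive semidefinite $b\times b$ matrix and $y_1,\dots,y_b$ lie in the unit ball of a Euclidean space, then*
$$\sum_{i,i'}H_{ii'}\langle y_i,y_{i'}\rangle\le\frac\pi2\max_{\zeta\in\{\pm1\}^b}\zeta^\top H\zeta .$$

## References

[1] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[2] E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, "Plug-and-play methods provably converge with properly trained denoisers," *ICML*, 2019.

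[3] Y. Sun, Z. Wu, X. Xu, B. Wohlberg, and U. S. Kamilov, "Scalable plug-and-play ADMM with convergence guarantees," arXiv:2006.03224, 2020.

[4] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imag.*, vol. 5, 2019.

[5] H. Ouyang, N. He, L. Tran, and A. Gray, "Stochastic alternating direction method of multipliers," *ICML*, 2013.

[6] A. Salim, P. Bianchi, and W. Hachem, "A constant step stochastic Douglas–Rachford algorithm with application to non separable regularizations," *IEEE ICASSP*, 2018.

[7] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *COLT*, 2020.

[8] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[9] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

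[10] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[11] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," *NeurIPS*, 2022.

[12] Z. Liu and Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization," *ICML*, 2025.

[13] A. Das, B. Schölkopf, and M. Muehlebach, "Sampling without replacement leads to faster rates in finite-sum minimax optimization," *NeurIPS*, 2022.

[14] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," *ICML*, 2019.

[15] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[16] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, vol. 30, 2020.

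[17] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846, 2026.

[18] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," *ICLR*, 2022.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[20] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[21] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[22] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.
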